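\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ax}[1]{\textup{\textsf{#1}}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qout}{q_{\mathrm{out}}}
\newcommand{\SET}{\mathrm{Set}}
\newcommand{\NEXT}{\mathrm{Next}}

\title{Joint Shapley values on a list of coalitions:\\ the price of a short explanation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint Shapley value reports a number for every set of at most $k$ out of $n$ features. We determine how far it can be extended to a prescribed list of such sets. We keep only two of its axioms, joint null and joint efficiency, and find exactly the least sensitivity to the game that they allow on each list. The joint Shapley value has sensitivity at most $n$. On the worst list, the least sensitivity is $\Theta(n^2)$ for $k=2$, is exponential with base strictly between $1$ and $2$ for $k=3$, and is $2^n/n^{O(1)}$ for $k=4$. The last bound is optimal up to the polynomial factor, even among lists of arbitrarily large sets. For $k=4$, deciding whether the two axioms can be met is PSPACE-complete, and estimating a linear index that meets them can require $2^n/n^{O(1)}$ model evaluations. We also identify the lists on which all five joint axioms can be kept.
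\end{abstract}

\section{Introduction}

A cooperative \emph{game} on agents $N=\{1,\ldots,n\}$ gives each coalition $S\subseteq N$ a real worth $v(S)$, with $v(\varnothing)=0$. The value of \citet{shapley} divides $v(N)$ among the agents. In \emph{explainable AI} the agents are features, and $v(S)$ is the change in a model's prediction when the features in $S$ are revealed \citep{lundberg}.

\citet{harris} divide $v(N)$ among coalitions instead. For disjoint $S$ and $T$, put $\Delta_Tv(S)=v(S\cup T)-v(S)$. They prove that five axioms single out the \emph{joint Shapley value}
\[
  \phi^J_T(v)=\sum_{S\subseteq N\setminus T}q_{|S|}\,\Delta_Tv(S),\qquad 1\le |T|\le k,
\]
where $k$ is the order of explanation and the weights come from a process in which whole coalitions arrive at random. Its distinctive axiom is \emph{joint null}: a coalition whose marginal contributions all vanish is paid nothing, even if its members matter individually.

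The resulting report has $\binom n1+\dots+\binom nk$ entries, and its authors note the difficulty that this growth causes. With a thousand features and $k=4$ there are more than $4\times10^{10}$ entries. An analyst would often prefer to name a short list of meaningful, possibly overlapping, sets (phrases, image regions, gene pathways) and divide the prediction among those alone. We ask whether this can be done while respecting the joint null axiom, and at what price.

To illustrate, let $n=3$ and list $\{1,2\}$ and $\{2,3\}$. In the additive game with weights $1,-1,1$, both coalitions are null but $v(N)=1$, so no division is possible. Now list $\{2\}$ as well. The list still contains no partition of $N$. However, $\{1,2\}$ can arrive, $\{2\}$ can \emph{depart}, and $\{2,3\}$ can arrive. Paying each coalition the change that it causes gives a valid division. We show that departures are unavoidable in general, and that a list of $O(n)$ sets of size at most four can force almost $2^n$ of them. Every valid division on that list, linear or not, then magnifies errors in the game by a factor of almost $2^n$.

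Earlier work on groups does not meet this problem. For a partition of $N$, one can treat the blocks as agents \citep{owen,jullum}; \citet{miroshnikov} study the stability of such explanations. Configuration values allow overlapping groups but pay individual agents \citep{albizuri}. The generalised and Union Shapley values assess every group, without requiring the assessments of overlapping groups to sum to $v(N)$ \citep{marichal,kepczynski}. Paying for marginal contributions along a path is classical \citep{weber}, and \citet{lim} uses paths on which agents may leave. The closest limitation that we know is Proposition~5 of \citet{harris}, a two-agent example against a stronger symmetry axiom. Our lower bounds use no symmetry axiom.

The combinatorics is closer to work on reconfiguration. On a one-dimensional lattice, our arrivals and departures are the deposition and evaporation moves of \citet{barma}. \citet{gopalan} prove PSPACE-completeness and exponential diameter for solution graphs of Boolean formulas, and \citet{cardinal} prove PSPACE-hardness for reconfiguring exact covers. Those constructions choose their own initial and final states. Here the endpoints must be $\varnothing$ and $N$, where every listed coalition can move, and reaching $2^n/n^{O(1)}$ leaves room for only $O(\log n)$ auxiliary agents. We know of no earlier bounds for this problem.

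Section~\ref{se:axioms} restricts the joint axioms to a list. Section~\ref{se:main} states the main theorem and the steps of its proof. Section~\ref{se:examples} gives examples and computational consequences, and Section~\ref{se:conc} lists what remains open. Proofs are in the Appendix.

\section{Restricting the joint axioms}\label{se:axioms}

A \emph{list} $\F$ is a non-empty family of non-empty subsets of $N$. It has \emph{order} $k$ if each member has at most $k$ agents. An \emph{index} on $\F$ assigns a real number $\phi_T(v)$ to each $T\in\F$ and each game $v$. Coalition $T$ is \emph{null} in $v$ if $\Delta_Tv(S)=0$ for every $S\subseteq N\setminus T$. On a list, the axioms of \citet{harris} read as follows.
\begin{description}
\item[\ax{JLI}] \emph{joint linearity}: each $\phi_T$ is linear in $v$.
\item[\ax{JNU}] \emph{joint null}: $\phi_T(v)=0$ whenever $T$ is null in $v$.
\item[\ax{JEF}] \emph{joint efficiency}: $\sum_{T\in\F}\phi_T(v)=v(N)$.
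\item[\ax{JAN}] \emph{joint anonymity}: $\phi_{\sigma(T)}(v\circ\sigma^{-1})=\phi_T(v)$ for every permutation $\sigma$ of $N$ that preserves $\F$.
\item[\ax{JSY}] \emph{joint symmetry}: $\phi_T(v)=\phi_{T'}(v)$ whenever $\Delta_Tv$ and $\Delta_{T'}v$ agree where both are defined, and each vanishes on the rest of its domain.
\end{description}
All five can be met exactly when every maximal family of disjoint listed coalitions covers $N$, and the index is then unique (Appendix~\ref{se:symmetry}). Lists containing all singletons qualify. To go further, we drop everything except \ax{JNU} and \ax{JEF}, and call $\F$ \emph{admissible} if some index on it satisfies these two.

Measure a game by its range, $\|v\|=\max_Sv(S)-\min_Sv(S)$. The \emph{sensitivity} of an index is
\[
  \Lambda(\phi)=\sum_{T\in\F}\ \sup_{v\ne w}\frac{|\phi_T(v)-\phi_T(w)|}{\|v-w\|}.
\]
It bounds the effect on the report of errors in the worths, which in practice are estimated. The joint Shapley value has sensitivity at most $n$ at every order (Appendix~\ref{se:walks}).

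\section{The price of a list}\label{se:main}

Let $\Lambda_k(n)$ be the maximum, over admissible lists of order $k$ on $n$ agents, of the least sensitivity of an index satisfying \ax{JNU} and \ax{JEF}. Our main result separates three regimes.

\begin{theorem}\label{T:main}
As $n\to\infty$:
\begin{enumerate}
\item $\lfloor n^2/4\rfloor\le\Lambda_2(n)\le n^2$;
\item $\Lambda_3(n)=\Omega(1.46^n)$ and $\Lambda_3(n)=O(1.9999^n)$;
\item $2^n/n^{O(1)}\le\Lambda_4(n)\le\Lambda_k(n)<2^n$ for every $k\ge4$.
\end{enumerate}
Each lower bound is achieved by lists with $O(n)$ members.
\end{theorem}

Thus sets of size four are, up to a polynomial factor, as bad as sets of any size, and four is the least size for which this is true.

The first step turns sensitivity into a distance. Regard $S\subseteq N$ as the \emph{state} in which the agents of $S$ are present. A \emph{move} is the arrival of a listed coalition that is entirely absent, or the departure of one that is entirely present. A \emph{walk} is a sequence of moves. Let $d(\F)$ be the least length of a walk from $\varnothing$ to $N$, or $\infty$ if there is none.

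\begin{prop}\label{P:distance}
A list $\F$ is admissible if and only if $d(\F)<\infty$. In that case, the least sensitivity under \ax{JNU} and \ax{JEF} is exactly $d(\F)$, and is attained by an index that also satisfies \ax{JLI} and \ax{JAN}.

Moreover, suppose that an index on an admissible list satisfies only $|\sum_T\phi_T(v)-v(N)|\le\varepsilon\|v\|$ for all $v$, and $|\phi_T(v)|\le\eta\|v\|$ whenever $T$ is null in $v$. Then
\begin{equation}\label{e:robust}
  \Lambda(\phi)\ge(1-\varepsilon-\eta|\F|)\,d(\F).
\end{equation}
\end{prop}

Dividing $v(N)$ equally gives $\varepsilon=0$, $\eta=1/|\F|$ and sensitivity $1$. By \eqref{e:robust}, our lower bounds persist for any efficient index that improves this $\eta$ by a constant factor.

At order two, the sequencing of moves never causes difficulty.

\begin{prop}\label{P:two}
If $\F$ has order $2$, then $d(\F)$ is the least value of $\sum_T|z_T|$ over integer solutions of $\sum_{T\in\F}z_T\mathbf 1_T=\mathbf 1_N$. Its finiteness can be decided in polynomial time. When finite, it is at most $n^2$, and for some list with $n$ members it is finite and at least $\lfloor n^2/4\rfloor$.
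\end{prop}

At order three, a single sliding pattern gives exponential growth, but no list reaches base $2$.

\begin{prop}\label{P:threelow}
The list $T_i=\{i-3,i-1,i\}\cap N$, $i\in N$, satisfies $(\rho^{n-3}-1)/3\le d(\F)<\infty$, where $\rho=1.4655\ldots$ is the real root of $\rho^3=\rho^2+1$.
\end{prop}

\begin{prop}\label{P:threeup}
Every admissible list of order $3$ has $d(\F)=O(1.9999^n)$.
\end{prop}

At order four we make the walk compute. A \emph{machine} consists of a finite set $X$ of bits and a finite directed multigraph with nodes $Q$, arcs $P$ and two distinct marked nodes $\qin,\qout$. Each arc $p$ is labelled by a family $\mathcal E_p$ of subsets of $X$, each of size at most two. A \emph{configuration} is a pair $(q,D)$ with $q\in Q$ and \emph{memory} $D\subseteq X$. If $p$ leads from $q$ to $q'$ and $E\in\mathcal E_p$ is disjoint from $D$, then a \emph{step} joins $(q,D)$ and $(q',D\cup E)$; it may be taken in either direction. A \emph{run} is a sequence of steps from $\qin$ to $\qout$, with any initial and final memories.

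\begin{lemma}\label{L:lock}
From a machine one can construct, in polynomial time, a list $\F$ of order $4$ on $|X|+O(|Q|+|P|)$ agents, with $O(|X|+|Q|+|P|+\sum_p|\mathcal E_p|)$ members, such that:
\begin{enumerate}
\item if $d(\F)<\infty$, then the machine has a run of at most $d(\F)$ steps;
\item if the machine has a run starting from empty memory, then $d(\F)<\infty$.
\end{enumerate}
\end{lemma}

Each bit costs exactly one agent, so we need a machine with many bits and very few nodes and arcs. An arc cannot choose which member of its label is used, which makes it hard to address a particular bit. However, a binary counter changes a bit only after clearing all lower bits. We use those cleared bits to route a token to the correct address.

\begin{lemma}\label{L:counter}
For each $m\ge2$ there is a machine with $m+O(\log m)$ bits, $O(\log m)$ nodes and arcs, and $\sum_p|\mathcal E_p|=O(m)$, which has a run starting from empty memory, and in which every run has at least $2^m$ steps.
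\end{lemma}

Apply Lemma~\ref{L:lock} to this machine, choosing $m=n-O(\log n)$ so that at most $n$ agents are used, and list each unused agent as a singleton. Then $2^n/n^{O(1)}\le d(\F)<\infty$. In the other direction, a shortest walk repeats no state, so every finite $d(\F)$ is below $2^n$. Together with Propositions~\ref{P:distance}--\ref{P:threeup}, this proves Theorem~\ref{T:main}.

\section{Examples and consequences}\label{se:examples}

\subsection{Game theoretical}

Table~\ref{ta:small} shows the possibilities for three agents. In the last row every move preserves the parity of $|S|$, so all listed coalitions are null in the game $v(S)=|S|\bmod2$.

\begin{table}[h]
\caption{Four lists with $n=3$}\label{ta:small}
\begin{center}
\begin{tabular}{lccc}
\toprule
$\F$ & all five axioms & admissible & $d(\F)$\\
\midrule
all singletons and pairs & yes & yes & $2$\\
$\{1\},\{1,2\},\{2,3\}$ & no & yes & $2$\\
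$\{2\},\{1,2\},\{2,3\}$ & no & yes & $3$\\
$\{1,3\},\{1,2\},\{2,3\}$ & no & no & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The growth in Proposition~\ref{P:threelow} is visible in an additive game. Give the agents the weights $1,-1,1,-2,3,-4,6,\ldots$, chosen so that $T_2,\ldots,T_n$ are null. Agent $1$ adds exactly $1$ to every coalition that it joins. With $n=30$, axioms \ax{JNU} and \ax{JEF} nevertheless force $\phi_{\{1\}}(v)=v(N)=-23696$.

\subsection{The AI/ML attribution problem}

Every game has the form $v(S)=f(\mathbf 1_S)-f(\mathbf 0)$ for a model $f$ with binary features and baseline $\mathbf 0$. Reading a worth then amounts to evaluating the model. For games with worths in $[0,1]$, the sampling procedure of \citet{harris} estimates a joint Shapley value to within $\varepsilon$, with probability $2/3$, from $O(\varepsilon^{-2})$ evaluations. This guarantee cannot be extended to general lists.

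\begin{theorem}\label{T:compute}
\leavevmode
\begin{enumerate}
\item Admissibility is decidable in polynomial time for lists of order $2$, and is PSPACE-complete for lists of order $k$, for each fixed $k\ge4$.
\item For all large $n$ there is an admissible list of order $4$ such that, for every index satisfying \ax{JLI}, \ax{JNU} and \ax{JEF}, some listed $T$ has both of the following properties. First, $|\phi_T(v)|\ge2^n/n^{O(1)}$ for some $\{0,1\}$-valued game. Second, any randomised algorithm that estimates $\phi_T(v)$ to within $1$, with probability $2/3$ on every $\{0,1\}$-valued game, reads at least $2^n/n^{O(1)}$ worths in the worst case.
\end{enumerate}
\end{theorem}

\section{Conclusions}\label{se:conc}

The joint Shapley value extends to every list on which arrivals cannot get stuck. An analyst who keeps all singletons may therefore prune the larger sets freely. For general lists, even two of its axioms carry a price, which is quadratic at order two and close to the largest possible at order four.

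These are worst-case results. The lists of order four are engineered, and the axioms are imposed on all games, including those in which features cancel. We have not determined the exponential base or the complexity of admissibility at order three, nor whether the polynomial loss at order four is necessary.

\section{Ethics statement}

This work is mathematical and uses no data or human participants.

\section{Reproducibility statement}

No result depends on a computer calculation. The Appendix contains all proofs and states the published results that they use.

\appendix

\section{Arrival and departure interpretation}\label{se:walks}

A walk $\varnothing=S_0,S_1,\ldots,S_L=N$ defines an index: pay $T$ the sum of $v(S_j)-v(S_{j-1})$ over the moves $j$ in which $T$ arrives or departs. Each term is a marginal contribution of $T$ up to sign, so \ax{JLI} and \ax{JNU} hold. The payments telescope, so \ax{JEF} holds. Replacing $v$ by $w$ changes each term by at most $\|v-w\|$, so the sensitivity is at most $L$.

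These properties survive averaging over walks of length at most $L$. The joint Shapley value is an average over walks with no departures \citep[Appendix~A]{harris}, so its sensitivity is at most $n$.

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{P:distance}]
Write $d=d(\F)$, and let $\delta(S)$ be the least length of a walk from $\varnothing$ to $S$. If $d=\infty$, let $v(S)$ be $0$ when $\delta(S)$ is finite and $1$ otherwise. Every listed coalition is null and $v(N)=1$, so $\F$ is not admissible.

Suppose $d<\infty$. The uniform average over all shortest walks gives an index with sensitivity at most $d$ satisfying \ax{JLI}, \ax{JNU} and \ax{JEF}. It satisfies \ax{JAN} because a permutation preserving $\F$ permutes these walks.

It remains to prove \eqref{e:robust}, whose case $\varepsilon=\eta=0$ is the matching lower bound. Let $v(S)=\min\{\delta(S),d\}$. Then $\|v\|=v(N)=d$, and $|\Delta_Tv(S)|\le1$ for every listed $T$. Fix $T$. The pairs $\{S,S\cup T\}$ with $S\subseteq N\setminus T$ are disjoint. On each pair replace both worths by their mean, and then subtract a constant from all worths so that $\varnothing$ has worth $0$. Call the resulting game $v^T$. Coalition $T$ is null in $v^T$, and $\|v^T\|\le d$. Averaging changed each worth by at most $1/2$, so $\|v-v^T\|\le1$. Hence
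\[
  (1-\varepsilon)d\le\sum_{T\in\F}\phi_T(v)\le\Lambda(\phi)+\sum_{T\in\F}\phi_T(v^T)\le\Lambda(\phi)+\eta|\F|d.\qedhere
\]
\end{proof}

For a function $w$ on agents, we write $w(S)=\sum_{i\in S}w(i)$.

\begin{proof}[Proof of Proposition~\ref{P:two}]
A walk to $N$ gives a solution, with $z_T$ the number of arrivals of $T$ less the number of its departures. Its length is at least $\sum|z_T|$. Conversely, suppose that $S\ne N$ and $\sum z_T\mathbf 1_T=\mathbf 1_{N\setminus S}$. Let $\omega$ be $1$ off $S$ and $-1$ on $S$. Then $\sum z_T\omega(T)=|N\setminus S|>0$, so $z_T\omega(T)>0$ for some $T$. As $|T|\le2$, either $z_T>0$ and $T$ is entirely absent, or $z_T<0$ and $T$ is entirely present. Move $T$ and bring $z_T$ one closer to zero. The equation holds for the new state, so repetition reaches $N$ within $\sum|z_T|$ moves.

For the upper bound, treat separately the components of the graph of listed pairs. We may thus assume that this graph is connected. Take a spanning tree and a proper colouring $\chi:N\to\{1,-1\}$ of that tree. If a solution exists, then $\chi(N)$ is an integer combination of the numbers $\chi(T)\in\{0,\pm1,\pm2\}$. Hence $\chi(N)=z_0\chi(T_0)$ for one listed $T_0$ and an integer $z_0$ with $|z_0|\le n$, where we take $z_0=0$ if $\chi(N)=0$.

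This condition, which can be checked in polynomial time, is also sufficient. The vector $\mathbf 1_N-z_0\mathbf 1_{T_0}$ is orthogonal to $\chi$, so stripping leaves expresses it as an integer combination of tree edges. The coefficient of the edge separating $U$ from $N\setminus U$ is, up to sign,
\[
  \chi(U)-z_0\chi(T_0\cap U)=(1-\theta)\chi(U)-\theta\chi(N\setminus U)
  \quad\text{for some }\theta\in\{0,\tfrac12,1\}.
\]
We have used at most $n$ coefficients, each of absolute value at most $n$.

For the lower bound, let $n\ge2$, $a=\lfloor n/2\rfloor$ and $b=n-a$. List $\{1\}$, the pairs $\{i-1,i\}$ for $2\le i\le a$, and the pairs $\{a,j\}$ for $j>a$. The solution is unique. The last $b$ coefficients equal $1$, and the first $a$ alternate between $1-b$ and $b$. So $d(\F)\ge b+a(b-1)\ge ab=\lfloor n^2/4\rfloor$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:threelow}]
By induction on $i$, from every state some walk changes the presence of agent $i$ and of no other agent. Indeed, we can make the earlier members of $T_i$ agree with $i$, move $T_i$, and restore them. So $d(\F)<\infty$.

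The lower bound uses the familiar growth of inverses of triangular $0/1$ matrices \citep{graham}. Put $w_i=0$ for $i\le0$, $w_1=1$, and $w_i=-w_{i-1}-w_{i-3}$ for $i\ge2$. Then $w(T_1)=1$ and $w(T_i)=0$ for $i\ge2$. Each move changes $w(S)$ by at most $1$, so $d(\F)\ge|w(N)|$. Summing $w(T_i)$ over $i$ gives
\[
  3w(N)=1+2w_n+w_{n-1}+w_{n-2}.
\]
The numbers $a_i=(-1)^{i-1}w_i$ satisfy $a_1=a_2=a_3=1$ and $a_i=a_{i-1}+a_{i-3}$. They are non-decreasing, and $a_i\ge\rho^{i-3}$ for $i\ge1$. Therefore $3|w(N)|\ge2a_n-a_{n-1}+a_{n-2}-1\ge\rho^{n-3}-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:threeup}]
Fix a shortest walk $S_0,\ldots,S_d$ from $\varnothing$ to $N$, in which move $s$ leads to $S_s$. We show that either many local changes are always available, or a few agents control all moves. In both cases the walk is short.

\textbf{Switches.} A \emph{switch} is a set $W$ of at most four agents, with two distinct subsets $\alpha,\beta\subseteq W$, such that every state $S$ with $S\cap W=\alpha$ is within two moves of $(S\setminus W)\cup\beta$. Take a largest family of disjoint switches, and let $\sigma$ be its size. Every state is within $2\sigma$ moves of a state that avoids the pattern $\alpha$ on each of them. There are at most $(15/16)^\sigma2^n$ such states, and each is within $2\sigma$ moves of at most $4\sigma+1$ states of a shortest walk. So
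\begin{equation}\label{e:switch}
  d\le(4\sigma+1)(15/16)^\sigma2^n.
\end{equation}

\textbf{Controls.} Every listed coalition is a switch. Also, suppose that $\{a\}\cup R$ and $\{a\}\cup R'$ are listed, where $\{a\},R,R'$ are disjoint and non-empty. Then $R\cup R'$ is a switch with patterns $R$ and $R'$: the first coalition departs and the second arrives, in whichever order the presence of $a$ permits.

Let $C_1$ be the union of a maximal family of disjoint listed coalitions. It meets every listed coalition, and $|C_1|\le3\sigma$. Among the non-empty sets $T\setminus C_1$ with $T\in\F$ and $|T\cap C_1|=1$, take a maximal disjoint family. Pair off members that arise from the same element of $C_1$. The pairs are disjoint switches and at most $|C_1|$ members are unpaired, so the family has at most $5\sigma$ members. Add their agents to $C_1$ to obtain a set $C$ of \emph{controls}, with $c=|C|\le13\sigma$. Call the other agents \emph{leaves}. By maximality, a listed coalition containing a leaf consists of that leaf and two controls.

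For a leaf $x$, let $\Gamma(x)$ be the set of controls that share a listed coalition with $x$. It is non-empty because $d<\infty$. For each $u\in\Gamma(x)$, fix a listed triple $T(x,u)$ containing $x$ and $u$.

\textbf{Codes.} Fix a time $t$. For $u\in C$, let $\theta_t(u)$ be the first move $s>t$ involving $u$, or $\infty$ if there is none. Rank the controls by $\theta_t$, breaking ties arbitrarily. Let $o(x)$ be the control of least rank in $\Gamma(x)$, and regard leaf $x$ as an edge joining the two controls of $T(x,o(x))$. Choose a partition $C=C^+\cup C^-$ crossed by at least half of these edges. A leaf is \emph{special} if it is involved in one of the moves $\theta_t(u)$, so at most $c$ leaves are special. A leaf is \emph{flexible} if it crosses the partition and is not special. The \emph{code} of $t$ records:
\begin{enumerate}
\item the sets $S_t\cap C$, $C^+$ and $\{u:\theta_t(u)=\infty\}$;
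\item the map $o$ and the set of special leaves;
\item which non-flexible leaves lie in $S_t$;
\item for each control, the number of incident flexible leaves that lie in $S_t$.
\end{enumerate}
The map $o$ is determined by the numbers $|o^{-1}(u)|$. To see this, note that $o$ is the unique minimiser of $\sum_x\operatorname{rank}(o(x))$ subject to $o(x)\in\Gamma(x)$, and that this sum depends only on those numbers. Consequently the number of codes is at most
\begin{equation}\label{e:codes}
  8^c\binom{n+c}{c}^2\,2^{n/2+c}\binom{2n+c}{c}
  \le2^{n/2}\bigl(16(3\mathrm{e}n/c)^3\bigr)^c.
\end{equation}

\textbf{Equal codes give a shortcut.} Suppose that $t<t'$ have the same code. We claim that $t'-t\le n$. The states $S_t$ and $S_{t'}$ differ only on flexible leaves. Direct the edges in $S_{t'}\setminus S_t$ from $C^-$ to $C^+$, and those in $S_t\setminus S_{t'}$ from $C^+$ to $C^-$. By item~4, in-degree equals out-degree at each control. These edges therefore split into simple directed cycles, possibly of length two.

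Say that a control holds a \emph{token} if it is present and in $C^+$, or absent and in $C^-$. Changing a leaf $x$ from its status in $S_t$ to its status in $S_{t'}$, by moving $T(x,o(x))$, is legal exactly when the tail of its edge holds a token and the head does not. The move passes the token from tail to head.

Call a cycle \emph{mixed} if some but not all of its controls hold tokens. A mixed cycle can be \emph{repaired}, meaning that each of its edges is used once and its controls end as they began (compare \citealp{commoner}). To order the moves, put the outgoing edge before the incoming edge at each control with a token, and after it at each control without one. Since both kinds occur, these constraints are acyclic. Any order obeying them is legal.

Now start from $S_t$ and replay moves $t'+1,\ldots,d$, inserting repairs as follows. For a cycle $Z$, let $s_Z$ be the least value of $\theta_{t'}$ on its controls. Each leaf $x$ of $Z$ moves after time $t$, so $\theta_t(o(x))$ is finite. By item~1, $s_Z$ is finite too. Any move $s>t'$ involving $x$ satisfies $s\ge\theta_{t'}(o(x))\ge s_Z$, and $s=s_Z$ would make $x$ special. So no move in $t'+1,\ldots,s_Z$ involves a leaf of $Z$.

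If $Z$ is mixed just before move $s_Z$, repair it then. Otherwise its controls are alternately present and absent. Move $s_Z$ then changes some but not all of them, so $Z$ is mixed just afterwards, and we repair it then. After replayed move $s$, the state differs from $S_s$ only on the leaves of unrepaired cycles, so all replayed moves are legal. We reach $N$ from $S_t$ within $d-t'+n$ moves, which proves the claim.

\textbf{Conclusion.} Each code occurs at most $n+1$ times. The right side of \eqref{e:codes} increases with $c$ for $c\le n$, and $16(210\mathrm{e})^3<2^{32}$. So if $c\le n/70$, then $d\le(n+1)2^{n/2+32n/70}=O(1.95^n)$. Otherwise $\sigma>n/910$, and \eqref{e:switch} gives the result because $2(15/16)^{1/910}<1.99986$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:lock}]
Encoding a machine by present and absent agents follows standard practice for 1-safe Petri nets \citep{cheng}. The encoding is meaningless at $\varnothing$ and $N$, so we add a lock that forces every walk between them to carry out a valid run.

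\textbf{Construction.} Add to the machine two new nodes, joined by a \emph{spare arc} labelled by all singletons of $X$. This does not change the runs. Write $Q=\{q_1,\ldots,q_\ell\}$. The agents are the elements of $X$, $Q$ and $P$; the \emph{markers} $s_0,\ldots,s_\ell,g,g',z_1,z_1',z_2,z_2'$; four agents $h,f,y,y'$; and one \emph{rule agent} for each of the following rules:
\begin{gather*}
  \varnothing\leftrightarrow\{s_0,f\},\qquad
  \{s_{j-1}\}\leftrightarrow\{s_j,q_j\},\qquad
  \{s_\ell,\qin\}\leftrightarrow\{g\},\qquad
  \{g\}\leftrightarrow\{g',\qout\},\\
  \{g'\}\leftrightarrow\{z_i\},\qquad
  \{z_i\}\leftrightarrow\{z_i'\},\qquad
  \{z_i\}\leftrightarrow\{z_i',c\}.
\end{gather*}
Here $1\le j\le\ell$, $i\in\{1,2\}$ and $c\in Q\cup\{f,y,y'\}$. The list has two parts.
\begin{itemize}
\item \emph{Machine coalitions}: for each arc $p$ from $q$ to $q'$, the set $\{q',p\}$ and the sets $\{q,p\}\cup E$ with $E\in\mathcal E_p$.
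\item \emph{Lock coalitions}: for each rule $A\leftrightarrow B$ with rule agent $e$, the sets $\{h,e\}\cup A$ and $\{h,e\}\cup B$; and also the set $\{h,y,y'\}$.
\end{itemize}
All have size at most four, and the counts are as stated. The arrival of one coalition of a rule followed by the departure of the other \emph{applies} the rule, replacing one side by the other.

\textbf{Machine moves.} Each machine coalition contains one node and one arc, so machine moves preserve $\kappa(S)=|S\cap Q|-|S\cap P|$. If $\kappa=\ell$, then all nodes are present and all arcs absent, and no machine move is possible. If $\kappa=\ell-1$, there are two cases:
\begin{itemize}
\item exactly one node $q$ is absent and no arc is present, and we say that $S$ represents $(q,S\cap X)$;
\item all nodes and exactly one arc are present, and we say that $S$ represents $(q',S\cap X)$, where $q'$ is the head of that arc.
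\end{itemize}
Machine moves pass between these two cases. Moving $\{q',p\}$ keeps the configuration, while moving $\{q,p\}\cup E$ makes one step. Conversely, each step can be made by two moves between states of the first kind.

\textbf{Part 1.} Take a walk from $\varnothing$ to $N$. Every lock coalition contains $h$, so lock moves alternate between arrivals and departures. Pair each lock arrival with the next lock departure, and call a time \emph{quiet} if $h$ is absent. We claim that the following holds at each quiet time, up to and including the first at which $g'$ is present:
\begin{quote}
All rule agents and $y,y'$ are absent. Either $f$ and all markers are absent, or $f$ and exactly one marker are present, that marker being one of $s_0,\ldots,s_\ell,g,g'$.
\end{quote}
Machine moves do not affect this statement. Suppose that it holds before a pair, with $g'$ absent. The departing coalition must be the arriving one or the other coalition of the same rule, because no other rule agent is present and no rule supplies both $y$ and $y'$. So the pair either cancels or applies a rule. The first rule cannot create a second marker, since $f$ is then present. Any other applicable rule moves the marker one place along $s_0,\ldots,s_\ell,g,g'$. This proves the claim. It also shows that, at these quiet times, $\kappa=j$ when the marker is $s_j$ and $\kappa=\ell-1$ when it is $g$.

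Some quiet time has marker $g'$, as otherwise at most one rule agent would ever be present at once. Consider the first such time, and the last earlier quiet time with marker $s_\ell$. At the earlier time $\kappa=\ell$, and the next two moves apply $\{s_\ell,\qin\}\to\{g\}$. The state then represents a configuration at $\qin$.

All later pairs cancel, until the pair applying $\{g\}\to\{g',\qout\}$. A cancelling pair that contains no node does not touch $X\cup Q\cup P$. One that contains a node raises $\kappa$ to $\ell$, so no machine move occurs before it is cancelled. The configuration therefore changes only by machine steps. The arrival in the final pair requires $\qout$ to be absent, so the configuration is then at $\qout$. The walk thus yields a run, with at most one step per move.

\textbf{Part 2.} Let $Z_i$ consist of $z_i$, $z_i'$ and the agents of the rules in which $z_i'$ occurs. Call a state $S$ \emph{$i$-ready} if $S\cap(Z_i\cup\{h\})=\{z_i\}$. From $\varnothing$, apply the rules up to marker $g$, carry out the given run, and move the marker to $g'$ and then $z_1$. This reaches a $1$-ready state.

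Fix $i$. We claim that all $i$-ready states are connected by walks. Call an agent $c\notin Z_i\cup\{h\}$ \emph{free} if every $i$-ready $S$ is connected to $S\mathbin{\triangle}\{c\}$. As walks can be reversed, it suffices to check this when $c$ is absent. Each $c\in Q\cup\{f,y,y'\}$ is free: apply $\{z_i\}\to\{z_i',c\}$ and then $\{z_i'\}\to\{z_i\}$.

Next, let $T$ be listed and disjoint from $Z_i$, and suppose that all agents of $T\setminus\{h\}$ but one, $c$, are known to be free. Make those agents absent, make the agents of $\{y,y'\}\setminus T$ present, and let $T$ arrive. If $h\in T$, let $\{h,y,y'\}$ depart. After restoring the free agents we have changed only $c$, so $c$ is free.

This argument frees each arc $p$ through $\{q',p\}$, and then each bit through the spare arc. Taking the rules of the first displayed line in order, it frees each rule agent and then the next marker, up to $g'$. It then frees the agents of the two rules $\{g'\}\leftrightarrow\{z_1\}$ and $\{g'\}\leftrightarrow\{z_2\}$, the marker $z_{3-i}$, the rule agents in $Z_{3-i}$, and finally $z'_{3-i}$. These are all the agents outside $Z_i\cup\{h\}$, so the claim holds.

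The state $\{z_1,z_2\}$ is both $1$-ready and $2$-ready, so every ready state is reachable from $\varnothing$. Let $S=\{z_1\}\cup(Z_2\setminus\{z_2\})$, which is $1$-ready. The departure of $\{h,y,y'\}$ from $N\setminus S$ gives a $2$-ready state, so $N\setminus S$ is also reachable. Complementation turns walks into walks. In particular, it turns a walk from $\varnothing$ to $S$ into one from $N$ to $N\setminus S$. Hence $N$ is reachable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:counter}]
Let $L=\lceil\log_2(m+1)\rceil$. The bits are a counter $x_0,\ldots,x_{m-1}$ and a register $r_0,\ldots,r_{L-1}$. In this proof we write the memory as $(i,D)$, where $i=\sum_jr_j2^j$ and $D=\{a:x_a=1\}$. It is \emph{clean} if $D$ has no element below $i$.

To \emph{add} a set on going from one node to another means to use an arc in that direction. To \emph{remove} it means to use an arc in the opposite direction. A \emph{test} that a bit is $0$ adds and then removes that bit, through a new middle node; a test that it is $1$ does the reverse. A test can be entered, from either end, only if the bit has the stated value, and the memory is unchanged on leaving it. Tests in series check the value of $i$.

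We build two gadgets. Each meets the rest of the machine only at a left and a right terminal. A \emph{visit} is a part of a run inside the gadget between consecutive times at its terminals. Each gadget will have the property that a visit starting from clean memory either returns to its initial configuration or makes a specified \emph{crossing}, in one direction or the other.

\textbf{The gadget $\NEXT$.} Its crossings join $(i,D)$ on the left to $(i+1,D)$ on the right. Its nodes are the left terminal $u_0$, further nodes $u_1,\ldots,u_{L-1}$, and the right terminal $u$. Going from $u_j$ to $u_{j+1}$ removes $r_j$, and going from $u_j$ to $u$ adds $r_j$. The quantity equal to $i+2^j$ at $u_j$, and to $i$ at $u$, is conserved. This gives the required property. The crossing is possible whenever $i<m$, since $i$ then has a zero digit.

\textbf{The gadget $\SET$.} Its crossings join a clean $(i,D)$ on the left, with $i<m$ and $i\notin D$, to $(i,D\cup\{i\})$ on the right. It has two parallel branches, one for each $b\in\{0,1\}$. From left to right, branch $b$ tests $r_0=b$, adds $x_b$, passes through stages $j=1,\ldots,L-1$, and tests $r_0=b$ again. Stage $j$ has two parallel routes. One tests $r_j=0$. The other tests $r_j=1$, performs a \emph{shift}, and tests $r_j=1$ again. The shift consists of two arcs:
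\[
  \text{add one of the sets }\{x_{a^*},x_{a+2^j}\},\qquad
  \text{then remove one of the sets }\{x_{a^*},x_a\}.
\]
In both labels, $a$ ranges over the integers of parity $b$ with $0\le a<2^j$ and $a+2^j<m$, and $a^*$ is $a$ with its least significant binary digit changed.

Fix a clean memory $(i,D)$ at a terminal, delete the tests that fail, and contract those that succeed. The accessible part of the gadget is a single path. It adds $x_b$, where $b=i\bmod2$, and then performs one shift for each of the positions $1\le j_1<\dots<j_s$ at which $i$ has digit $1$. If $s=0$, the required property is immediate. Otherwise put $Z=\{0,\ldots,2^{j_s}-1\}$. Cleanness gives $D\cap Z=\varnothing$.

Suppose that a shift is entered, from either end, when $D$ has no element of $Z$ of parity $1-b$. At its middle node there is exactly one such element, $a^*$. The step leaving the middle node must therefore use the same $a$. So the shift is either undone, or replaces $a$ by $a+2^j$ when traversed rightwards, or does the inverse when traversed leftwards. In each case the supposition remains true.

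Call the $s$ nodes immediately to the left of the shifts \emph{junctions}. On first reaching a junction from either terminal, $D\cap Z$ has exactly one element, which we call the token. The shifts at $j_1,\ldots,j_{s-1}$ act inside $Z$, and each moves the token by its own fixed power of two. Throughout the visit, then, the memory is the same whenever the run is at the same junction. Leaving on the left requires the token to be $b$, and deletes it. Leaving on the right replaces the token $a$ by $a+2^{j_s}$. Hence a visit that returns to its starting terminal restores the memory. A visit that reaches the other terminal adds or deletes exactly
\[
  b+2^{j_1}+\dots+2^{j_s}=i.
\]
Every specified crossing is possible, because all the other counter bits that it uses have index below $i$.

\textbf{The machine.} Take main nodes $\qin,\qout,U,U',V,V',V'',W,W',W''$. Join them by separate copies of the gadgets, with arrows pointing from left terminal to right terminal:
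\begin{gather*}
  U\xrightarrow{\SET}V,\qquad U'\xrightarrow{\SET}U,\qquad U'\xrightarrow{\NEXT}U,\\
  V\xrightarrow{\SET}V',\qquad V''\xrightarrow{\SET}V',\qquad V''\xrightarrow{\NEXT}V,\\
  W\xrightarrow{\SET}W',\qquad W''\xrightarrow{\SET}W',\qquad W''\xrightarrow{\NEXT}W.
\end{gather*}
Also join $\qin$ to $W$, and $V$ to $U$, by tests of $i=0$. Join $W$ to $V$, and $U$ to $\qout$, by tests of $i=m$. There are $O(L)$ nodes and arcs, and the labels have $O(2^L)=O(m)$ members in total.

\textbf{Every run is long.} A run first reaches $W$ with $i=0$, and so with clean memory. By induction over visits, from then on the memory at main nodes is clean and has $i\le m$, and at $U',V'',W''$ it also has $i<m$ and $i\notin D$. Indeed, $\SET$ preserves cleanness. The nodes $U',V'',W''$ are entered only by leftward crossings, which give the additional condition. That condition ensures that a rightward crossing of $\NEXT$ preserves cleanness and $i\le m$.

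At the nodes $U,U',V,V',V''$, define
\[
  \Phi=\sum_{a\in D}2^a+
  \begin{cases}
    2^i&\text{at }U,\\
    2^{i+1}&\text{at }U',\\
    0&\text{at }V\text{ and }V'',\\
    -2^i&\text{at }V'.
  \end{cases}
\]
All six gadgets among these nodes preserve $\Phi$. The test between $V$ and $U$ changes it by $1$. Consider the first arrival at $\qout$, and the last earlier passage from $W$ to $V$. Both occur with $i=m$, so $D=\varnothing$ by cleanness. Between them, $\Phi$ rises from $0$ at $V$ to $2^m$ at $U$. The run therefore has at least $2^m$ steps.

\textbf{A run exists.} From empty memory, go to $W$, follow the loop $W,W',W'',W$ until $i=m$, and pass to $V$. From any clean memory at $V$, the loop $V,V'',V',V$ lowers $i$ to $0$ without changing $D$, and we can pass to $U$. There, while $i\in D$, delete $i$ by going to $U'$, and return through $\NEXT$. If this stops with $i<m$, cross to $V$. We have then added $1$ to the binary number represented by $D$. Repeat until all $m$ bits equal $1$. The next round reaches $U$ with $i=m$, and we pass to $\qout$.
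\end{proof}

The remaining proofs use Proposition~1 of \citet{harris}: under \ax{JLI} and \ax{JNU},
\begin{equation}\label{e:marginal}
  \phi_T(v)=\sum_{S\subseteq N\setminus T}p^T(S)\,\Delta_Tv(S)
\end{equation}
for some constants $p^T(S)$. This holds on any list, because a linear functional that vanishes on the common kernel of the functionals $v\mapsto\Delta_Tv(S)$ lies in their span.

\begin{proof}[Proof of Theorem~\ref{T:compute}]
\textbf{Part 1.} Order two is covered by Propositions~\ref{P:distance} and~\ref{P:two}. A walk can be guessed one move at a time in polynomial space, and NPSPACE equals PSPACE \citep{savitch}. For hardness we use the following PSPACE-complete problem \citep{gopalan}: given a 3-CNF formula and satisfying assignments $\alpha,\beta$, decide whether single-variable changes lead from $\alpha$ to $\beta$ through satisfying assignments.

Build a machine whose bits are the variables. A clause is checked by tests in parallel, and the formula by checking its clauses in series. From $\qin$, a path adds the true variables of $\alpha$ one at a time, tests that the memory is $\alpha$, and ends at a hub. For each variable $x$, a cycle through the hub checks the formula, adds $x$, and checks the formula again. A test that the memory is $\beta$ joins the hub to $\qout$.

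In any run, the first memory at the hub is $\alpha$ and the last is $\beta$. Consecutive memories there are equal, or are satisfying assignments that differ in one variable. Conversely, any such sequence gives a run from empty memory. By Lemma~\ref{L:lock} and Proposition~\ref{P:distance}, the resulting list is admissible exactly when $\alpha$ and $\beta$ are connected.

\textbf{Part 2.} Take the list of order four from Theorem~\ref{T:main}. Put $d=d(\F)$ and $M=d/|\F|$, so that $2^n/n^{O(1)}\le M<2^n$. Let $\delta$ be as in the proof of Proposition~\ref{P:distance}. For $1\le j\le d$, apply \ax{JEF} and \eqref{e:marginal} to the game that indicates $\delta(S)\ge j$. Only pairs $(T,S)$ with $\{\delta(S),\delta(S\cup T)\}=\{j-1,j\}$ contribute. Over these pairs the sum of $|p^T(S)|$ is at least $1$, and hence so is the sum of $\min\{|p^T(S)|,1\}$. Different $j$ involve different pairs, so some $T$ satisfies
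\begin{equation}\label{e:mass}
  \sum_{S\subseteq N\setminus T}\min\{|p^T(S)|,1\}\ge M.
\end{equation}
Consider the game indicating the sets $S\cup T$ with $p^T(S)>0$, and the game indicating those with $p^T(S)<0$. One of them has $|\phi_T(v)|\ge M/2$.

The sum \eqref{e:mass} has at most $2^{n-1}$ terms, so at least $M/2$ of them have $|p^T(S)|\ge\gamma:=M2^{-n}$. Note that $p^T(S)$ is the coefficient of $v(S\cup T)$ in $\phi_T(v)$. Let the worths of non-empty coalitions be independent fair bits, and consider an algorithm that reads at most $M/4$ of them. Conditional on its randomness and on what it has read, at least $M/4$ independent fair bits remain whose coefficients have absolute value at least $\gamma$.

By \citet{erdos}, a weighted sum of $K$ independent fair bits with such coefficients lies in any given open interval of length $\gamma$ with probability at most $\binom{K}{\lfloor K/2\rfloor}2^{-K}=O(K^{-1/2})$. The estimate is therefore within $1$ of $\phi_T(v)$ with probability $O(\gamma^{-1}M^{-1/2})=o(1)$.
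\end{proof}

\section{Keeping joint symmetry}\label{se:symmetry}

We finish by finding the lists to which the theorem of \citet{harris} extends with all its axioms. The argument adapts their arrival process and their test games.

\begin{prop}\label{P:five}
An index on $\F$ satisfying \ax{JLI}, \ax{JNU}, \ax{JEF}, \ax{JAN} and \ax{JSY} exists if and only if every maximal family of disjoint listed coalitions covers $N$. It is then unique and has sensitivity at most $n$.
\end{prop}

\begin{proof}
Let $\mu(S)$ be the number of listed coalitions disjoint from $S$. Starting from $\varnothing$, repeatedly let one of these arrive, chosen uniformly, until none is left. Let $u(S)$ be the probability of visiting $S$. Then $u(\varnothing)=1$ and, for $R\ne\varnothing$,
\[
  u(R)=\sum_{T\in\F,\ T\subseteq R}\frac{u(R\setminus T)}{\mu(R\setminus T)}.
\]
The condition in the proposition says that this process always ends at $N$.

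\textbf{If:} Average the indices of Appendix~\ref{se:walks} over the process. The result satisfies \ax{JLI}, \ax{JNU}, \ax{JEF} and \ax{JAN}, and has sensitivity at most $n$. Its coefficients $p^T(S)=u(S)/\mu(S)$ do not depend on $T$, which gives \ax{JSY}.

\textbf{Only if, and uniqueness:} Write the index as in \eqref{e:marginal}, and let $R$ be disjoint from listed coalitions $T$ and $T'$. If $R\ne\varnothing$, apply \ax{JSY} to the game indicating $R$. If $R=\varnothing$, apply it to the game indicating all non-empty sets. In both cases $p^T(R)=p^{T'}(R)$. Denote the common value by $p(R)$, and put $p(R)=0$ when $\mu(R)=0$. For $R\ne\varnothing$, axiom \ax{JEF} applied to the game indicating $R$ gives
\[
  \sum_{T\in\F,\ T\subseteq R}p(R\setminus T)=
  \begin{cases}\mu(R)p(R)&\text{if }R\ne N,\\ 1&\text{if }R=N.\end{cases}
\]
Let $\lambda=\mu(\varnothing)p(\varnothing)$. Induction on $|R|$ shows that $\mu(R)p(R)=\lambda u(R)$ for all $R\ne N$, and then that $\lambda u(N)=1$. So $\lambda\ne0$, and $u(R)=0$ whenever $R\ne N$ and $\mu(R)=0$. The process therefore always ends at $N$. It follows that $\lambda=1$, which determines all the coefficients.
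\end{proof}

\end{document}
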